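# Causal Bounds at Long Horizons in Graphical Time Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the effect of an intervention in a multivariate time series is not identified, a graphical model may still bound it. We ask whether such bounds retain any information as the time between intervention and response grows. We consider stationary finite-state series, generic laws, and mixed graphs with no dashed edge at the manipulated component. There are exactly three possibilities, and the graph decides among them. The effect is identified at all horizons, or the sharp bounds stay apart but strictly inside Manski's no-assumption bounds, or they converge to Manski's bounds. The last case is characterised by a single $m$-connecting path. It includes the instrumental variable and front-door graphs with a lagged confounder.

## 1 INTRODUCTION

Eichler and Didelez (2007) study the effect of setting one component of a stationary time series, once, on another component $h$ steps later. They give back-door and front-door criteria that identify this effect for all $h$. In their front-door example the hidden process is attached to the treatment by a dashed edge, which denotes contemporaneous dependence. If that edge is replaced by an arrow, as in Pearl (1995), the criteria no longer apply, because the treatment is then confounded with its own later values. One would still expect the mediator to narrow the range of possible effects, as an instrument does (Balke and Pearl, 1997).

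We determine the graphs in which such a gain survives as $h\to\infty$. Generically, it is lost entirely if and only if treatment and response are joined, within the ancestors of the response, by a bi-pointing path that is $m$-connecting given the observed components. The reason is that hidden processes can serve as secret keys. With their help the treatment mechanism can notice an intervention and report it to the response, through any amount of noise, without changing the observational law at all. Treatment and response need not have a hidden cause in common for this to work.

Graphical results for time series have mostly concerned point identification. Eichler and Didelez (2010) and Assaad (2024) extend the original criteria, Jahn et al. (2025) decide identifiability in time-unrolled graphs, and Thams et al. (2022) use instrumental processes in linear models. For bounds, Zhang and Bareinboim (2020) extend those of Manski (1990) to general causal diagrams, and Alvarez and Ferrando (2026) obtain sharp bounds for dynamic regimes when confounding is confined to single stages. We know of no earlier classification of graphs by the long-horizon behaviour of sharp bounds.

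Several of our tools are borrowed. We use response functions as in Balke and Pearl (1997), the factorisation over districts of Tian and Pearl (2002), and coupling from the past (Propp and Wilson, 1996). Parities of hidden bits along a confounded path appear in the non-identifiability proof of Shpitser and Pearl (2006). Signalling without altering a prescribed law is the aim of perfectly secure steganography (Cachin, 2004).

Section 2 defines the models and the bounds. Section 3 shows what a hidden parent of the treatment can do. The classification, Theorem 4.4, is proved and illustrated in Section 4.

## 2 PRELIMINARIES

Let $X=X_V$ be a time series with finitely many components, each taking finitely many values and at least two. We write $\overline X_B(t)=\{X_B(s),s\le t\}$. Let $G$ be a mixed graph on $V$, with directed and dashed edges and possibly with cycles. Parents are denoted by $pa$ and ancestors by $an$, where $b\in an(b)$.

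The components in $S\subseteq V$ are observed and the others are *hidden*. We fix distinct $a,b\in S$, a value $x$ of the treatment $X_a$, and a value $y$ of the response $X_b$. **Throughout, no dashed edge is incident with $a$.** The graph is otherwise arbitrary.

### 2.1 MODELS AND BOUNDS

**Definition 2.1 (Model)** A *model* for $G$ is a stationary, mixing process $X$ with the following properties.

(i) $X_B(t+1)\perp\!\!\!\perp \overline X(t)\mid \overline X_{B\cup pa(B)}(t)$ for all $B\subseteq V$.

(ii) $X_B(t+1)\perp\!\!\!\perp X_C(t+1)\mid\overline X(t)$ whenever $B$ and $C$ are disjoint and not joined by a dashed edge.

(iii) Almost surely, every value of $X_a(t+1)$ has positive probability given $\overline X(t)$.

Conditions (i) and (ii) form the block-recursive Granger-causal Markov property (Eichler, 2012). Condition (iii) ensures that the law of $X_V$ determines the causal effect.

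As in Eichler and Didelez (2007, Assumption 2.3), an intervention at time $0$ preserves the joint law of the past and of the other components at time $0$, as well as all later transition laws. Put $q=\mathbb P(X_a(0)=x\mid\overline X(-1))$. Since $a$ has no dashed edge, setting $X_a(0)$ to $x$ gives the law $\mathbb P_x$ with density $1\{X_a(0)=x\}/q$ relative to $\mathbb P$. For $h\ge1$, therefore,

$$\mathbb P_x(X_b(h)=y)=\mathbb P(X_a(0)=x,\,X_b(h)=y)+\mathbb P(X_a(0)\ne x)\,\tau_h,$$

where

$$\tau_h=\frac{\mathbb E\,[W\,1\{X_b(h)=y\}]}{\mathbb E\,W},\qquad W=1\{X_a(0)=x\}\Big(\frac1q-1\Big).\tag{1}$$

The only unknown is $\tau_h$, and Manski's bounds say that $0\le\tau_h\le1$.

If the model is generated by a recursion, we can run it with and without the intervention on the same random inputs. The value of $X_a(0)$ without intervention is called the *natural value*. Then $\tau_h$ is the probability of the response $y$ under intervention, given that the natural value differs from $x$.

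**Definition 2.2 (Sharp bounds)** Let $X^\circ$ be a model for $G$. A model for $G$ is *compatible* with $X^\circ$ if $X_S$ has the same law in both. Its hidden state spaces may be any finite sets. The *sharp bounds* $\tau_h^-$ and $\tau_h^+$ are the infimum and supremum of $\tau_h$ over compatible models.

### 2.2 REGULARITY

The following conditions are imposed on $X^\circ$ only.

**Definition 2.3 (Regular and faithful models)** A model is *regular* if it is a Markov chain of some finite order $r$ with positive transition probabilities. When $a\in an(b)$, a regular model is *faithful* if the following hold.

(i) There are $j\geq1$ and values $x_a^\pm$ with $\mathbb P_{x_a^+}(X_b(j)=y)>\mathbb P_{x_a^-}(X_b(j)=y)$.

(ii) Let $C\subseteq (S\cap an(b))\setminus\{a\}$ be a single node or a nonempty set connected by dashed edges. Then there are values $x_v^\pm$, $v\in C$, and a function $f_C$ of finitely many of $X_b(0),X_b(1),\dots$ such that

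$$\sum_{e\in\{\pm1\}^C}\Big(\prod_{v\in C}e_v\Big)\,\mathbb E_e f_C\neq0.\tag{2}$$

Here $\mathbb E_e$ refers to setting $X_v(0)=x_v^{e_v}$ for all $v\in C$.

By (i), condition (2) also holds for $C=\{a\}$. Without dashed edges, (ii) only asks that each observed ancestor of $b$ has some effect on $X_b$.

**Lemma 2.4** *Let $a\in an(b)$. Among the regular models with given order and state spaces, the faithful ones are open and dense.*

**Proof:** The contrasts in Definition 2.3 are continuous in the transition probabilities, which gives openness.

For density, label two states of each component $0$ and $1$, with $y$ labelled $1$. Choose a spanning tree of $an(b)$ directed towards $b$. The *parity rule* gives a node the parity of the number of its tree parents that were in state $1$ at the previous time. Modify a regular model by letting each node, independently at each time, replace its value by that of the parity rule with probability $\rho$. For $\rho<1$ this is a regular model for $G$.

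The stationary law is unique for all $\rho\in[0,1]$, and at $\rho=1$ it is concentrated on the zero sequence. Each contrast is thus a continuous rational function of $\rho\in[0,1]$. At $\rho=1$, a bit placed at node $v$ at time $0$ reaches $b$ at a time equal to the depth of $v$. Hence (i) holds, and (2) holds with $f_C=(-1)^{\#\{0\le j\le |V|:\,X_b(j)=1\}}$. These contrasts therefore vanish for only finitely many $\rho$. ∎

## 3 HIDDEN PARENTS OF THE TREATMENT

We shall write $X^\circ$ as a recursion with random inputs, and then change the way the inputs are produced while keeping their joint law.

### 3.1 A RECURSIVE REPRESENTATION

Let $X^\circ$ be regular of order $r$, and let $H(t)$ consist of the $r$ values of $X_{\{a\}\cup pa(a)}$ preceding time $t$. We can write

$$X_a(t)=R(t)\big(H(t)\big),$$

where the *response functions* $R(t)$ are i.i.d. Their law $\nu$ makes the values at different arguments independent, each following the transition law of $X_a$. Thus $\nu$ has full support. We identify a value of $X_a$ with the corresponding constant function.

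Fix a set $K\subseteq V\setminus\{a\}$, values $x_v^\pm$ for $v\in K$, and a small $\gamma>0$. The other components are generated in three steps.

1. Draw provisional values from a kernel $\tilde Q$, given the last $r$ values of $X$.
2. For each $v\in K$, independently with probability $\gamma$, overwrite the value by $x_v^{N_v(t)}$, where $N_v(t)$ is a fair sign.
3. Overwrite the value of $b$ by $y$ if $Z(t)=1$, where $Z(t)$ is Bernoulli$(\gamma)$.

Steps 2 and 3 apply a separate stochastic matrix to each node, and these matrices tend to the identity as $\gamma\to0$. Define $\tilde Q$ by applying their inverses to the transition kernel of $X^\circ_{V\setminus\{a\}}$. For small $\gamma$, $\tilde Q$ is positive. The inverses have row sums one, so they commute with marginalisation and preserve products. Hence $\tilde Q$ satisfies (i) and (ii) of Definition 2.1.

Let $\xi(t)$ collect the randomness of step 1 and the coins of step 2. The *canonical law* of the inputs $(R,N,Z,\xi)$ makes them independent of each other and over time.

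As $\tilde Q$ is positive, we can arrange that with positive probability $\xi(t)$ yields fixed provisional values, whatever the past. Call a time *forgetful* if this happens and $R(t)$ is constant. After $r$ consecutive forgetful times, the recursion no longer depends on earlier values. Under the canonical law it therefore has a unique solution, which is distributed as $X^\circ$.

### 3.2 REACTING TO AN INTERVENTION

We may give hidden nodes extra finite coordinates in which to store auxiliary random variables. These will always be time-invariant functions of i.i.d. random inputs, unaffected by the original coordinates.

**Lemma 3.1** *Fix $h$ and $\delta>0$. Suppose that a hidden parent $u$ of $a$ stores, before each time $t$, an auxiliary word $w^t=(w^t_1,\dots,w^t_h)$ of response functions. Using new i.i.d. variables, one can enlarge $X_u$ and give $X_a$ a positive, time-invariant transition law that depends only on the past of $a$ and its parents, such that the following hold.*

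*(a) Without intervention, $X_a(t)=R(t)(H(t))$. The sequence $R$ is a time-invariant function of the words and the new variables. It is i.i.d. with law $\nu$, and it is independent of the collection of all words and all previously introduced inputs.*

*(b) If $X_a(0)$ is set to $x$, then outside an event of probability at most $\delta$, either $x$ is the natural value or $R(j)=w^0_j$ for $1\le j\le h$.*

**Proof:** Identify the values of $X_a$ with a cyclic group. Let $\zeta$ be zero with probability $1-\alpha$ and otherwise uniform on the nonzero elements. For $R\sim\nu$ independent of $\zeta$, let $\tilde\nu$ be the law of the function $R-\zeta$. Put $\lambda=\tilde\nu^{\otimes h}$, and note that $\min\tilde\nu\ge\min\nu$.

The mechanism of $a$ keeps a list of $h$ response functions, whose first entry at time $t$ is $\tilde R(t)$. It draws $\zeta(t)$ from the conditional law of $\zeta$ given $R-\zeta=\tilde R(t)$, and uses $R(t)=\tilde R(t)+\zeta(t)$. Every value of $X_a(t)$ then has positive probability. The list is updated with the help of a Bernoulli$(\beta)$ coin $J(t)$.

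- If $J(t)=1$, it is replaced by a draw from $\lambda+c(\lambda-\delta_{w^t})$, where $c=\alpha(1-\beta)/\beta$ and $\delta_{w^t}$ is the point mass at $w^t$.
- If $J(t)=0$ and $X_a(t)\ne\tilde R(t)(H(t))$, it is replaced by $w^t$.
- Otherwise its first entry is deleted and a fresh draw from $\tilde\nu$ is appended.

The first measure is a probability law when $c\le(\min\nu)^h$. The coins and the draws for these updates, one for each possible word, are stored in $X_u$. The list is thus a function of the history of $a$ and its parents, computed from the last time at which $J=1$.

For (a), note that without intervention $X_a(t)\ne\tilde R(t)(H(t))$ means $\zeta(t)\ne0$. So $R$ does not depend on the original coordinates. Condition on the words and the previously introduced inputs. Suppose that the list at time $t$ has law $\lambda$ and is independent of $\overline R(t-1)$. Then $R(t)$, $\zeta(t)$, the rest of the list and $\overline R(t-1)$ are independent, and $R(t)\sim\nu$. Given $\overline R(t)$, the next list has law

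$$\beta\{\lambda+c(\lambda-\delta_{w^t})\}+(1-\beta)\{\alpha\delta_{w^t}+(1-\alpha)\lambda\}=\lambda .$$

By induction, (a) holds for the mechanism started at time $-n$ with a list drawn from $\lambda$. That version agrees with the stationary one after the first time at which $J=1$. Letting $n\to\infty$ gives (a).

The conclusion of (b) holds whenever $J(t)=0$ and $\zeta(t)=0$ for $0\le t\le h$. Whatever $\tilde R(t)$ is, $\zeta(t)\neq0$ has probability at most $\alpha/\min\nu$. The exceptional probability is therefore at most $(h+1)(\beta+\alpha/\min\nu)$. Choose $\beta$ small, and then $\alpha$ small. ∎

For a system that uses this mechanism, define the *ideal process* $X^*$ by replacing $R(0)$ with the constant $x$ and $R(1),\dots,R(h)$ with $w^0$. By (a), the joint law of $X^*$ and the natural value does not depend on $\delta$. If the system is a compatible model, letting $\delta\to0$ in (b) gives

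$$\tau_h^-\le\mathbb P\big(X_b^*(h)=y\mid \text{natural value}\ne x\big)\le\tau_h^+.\tag{3}$$

**Corollary 3.2** *If $a\in an(b)$ has a hidden parent and $X^\circ$ is faithful, then $\liminf_h(\tau_h^+-\tau_h^-)>0$.*

**Proof:** Take $j$ and $x_a^\pm$ from Definition 2.3(i), and let $h>j$. Use independent words whose entries are i.i.d. with law $\nu$, except that entry $h-j$ is the constant $x_a^+$. By Lemma 3.1(a) the inputs have the canonical law. The system is a time-invariant function of an i.i.d. sequence, hence mixing, and so it is a compatible model.

With probability tending to one, $r$ consecutive forgetful times occur between $0$ and $h-j$. The middle term of (3) therefore tends to $\mathbb P_{x_a^+}(X_b(j)=y)$. The same argument applies to $x_a^-$. ∎

## 4 GRAPHICAL CRITERIA

### 4.1 CONFOUNDING PATHS

We use the path terminology of Eichler and Didelez (2007). A path may repeat nodes. An inner node is a *collider* if both adjacent edges have an arrowhead or a dashed end at it. A path is *$m$-connecting* given $S$ if its colliders are in $S$ and its other inner nodes are not. It is *bi-pointing* if it has an arrowhead at both endpoints.

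**Definition 4.1 (Confounding path)** A *confounding path* is a bi-pointing path between $a$ and $b$ that lies in $an(b)$ and is $m$-connecting given $S$.

Call a path between observed nodes a *link* if it has an arrowhead or a dashed end at both endpoints and its inner nodes are hidden non-colliders. A link consists of two directed branches. They start from a common hidden node or from the two ends of a dashed edge, and in the second case they may have length zero. Each branch can be shortened to fewer than $|V|$ edges.

For $a\in an(b)$, let the *district* $D$ consist of $a$ and all nodes reached from it by successive links between nodes of $S\cap an(b)$. Then

$$\text{a confounding path exists}\iff b\in D\text{ and }b\text{ has a hidden parent}.\tag{4}$$

Indeed, cutting a confounding path at its colliders gives a chain of links, and the tail of its last edge is hidden. Conversely, take a shortest chain of links from $a$ to $b$. It has an arrowhead at $a$, since $a$ has no dashed edge. If it has a dashed end at $b$, append $b\leftarrow u'\to b$ with $u'$ hidden.

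This also shows that the path can be chosen as a chain of links through $a=v_0,v_1,\dots,v_k=b$ in which $v_0,\dots,v_{k-1}$ are distinct.

### 4.2 BOUNDS THAT REMAIN INFORMATIVE

For regular $X^\circ$, choose $\varepsilon>0$ such that the probability of $X^\circ_b(t+1)=y$ given the whole past always lies in $[\varepsilon,1-\varepsilon]$. The same is then true given any part of the observed past, in every compatible model.

**Lemma 4.2** *Let $X^\circ$ be regular and $a\in an(b)$. If there is no confounding path, then $\varepsilon\le\tau_h^-\le\tau_h^+\le1-\varepsilon$ for all $h$.*

**Proof:** Consider any compatible model. If $b$ has no hidden parent, then $\mathbb P(X_b(h)=y\mid\overline X(h-1))$ is a function of the observed past. It lies in $[\varepsilon,1-\varepsilon]$, and (1) gives the claim. By (4) we may now assume that $b\notin D$.

Put $A=an(b)$ and $O=S\cap A$. For $v\in O$, let $hid(v)$ consist of $v$ and the hidden nodes that have a directed path to $v$ through hidden nodes. These sets cover $A$. Put

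$$\Delta=\bigcup_{v\in D}hid(v),\qquad U=\Delta\setminus S,\qquad U'=A\setminus(S\cup\Delta).$$

Every hidden parent of a node of $\Delta$ is in $U$. If a node of $hid(v')$ has a parent in $U$ or a dashed edge to $\Delta$, then $v'$ is linked to a node of $D$, so $hid(v')\subseteq\Delta$. The transition law of $X_A$ therefore factorises as

$$\mathbb P\big(X_\Delta(t+1)\mid\overline X_{O\cup U}(t)\big)\;\mathbb P\big(X_{A\setminus\Delta}(t+1)\mid\overline X_{O\cup U'}(t)\big).$$

The first factor does not involve $X_{U'}$, the second does not involve $X_U$, and $b\notin\Delta$. Multiplying over time gives, for $n\ge0$,

$$X_b(n+1)\perp\!\!\!\perp\overline X_U(n)\mid\overline X_O(n),\overline X_A(0).\tag{5}$$

We remove $\overline X_A(0)$ by the entropy argument familiar from Pinsker's formula. The conditional mutual information $\iota=I(X_b(n+1);\overline X_U(n)\mid\overline X_O(n))$ does not depend on $n$. By (5),

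$$\iota\le I\big(X_b(n+1);\overline X_A(0)\mid\overline X_O(n)\big)\le I\big(X_O(n+1);\overline X_A(0)\mid\overline X_O(n)\big).$$

Summing over $0\le n<m$ and using the chain rule yields

$$m\iota\le I\big(X_A(1),\dots,X_A(m);\overline X_A(0)\big).$$

The right side is the entropy of $m$ consecutive values minus $m$ times the entropy rate, which is $o(m)$. Hence $\iota=0$.

It follows that $\mathbb P(X_b(h)=y\mid\overline X_{O\cup U}(h-1))$ is a function of the observed past and lies in $[\varepsilon,1-\varepsilon]$. Since $pa(a)\subseteq O\cup U$, the weight $W$ is a function of $\overline X_{O\cup U}(0)$. The claim follows from (1). ∎

### 4.3 BOUNDS THAT LOSE ALL INFORMATION

**Lemma 4.3** *If there is a confounding path and $X^\circ$ is faithful, then $\tau_h^+\to1$ and $\tau_h^-\to0$.*

In the construction, every link carries a secret sequence of signs, and every collider uses the product of the two adjacent signs as its own noise. After an intervention, the treatment uses the signs of the first link. The product of all these noises then telescopes to the signs of the last link, which $b$ knows and can test against its own past. The main work is to make this test invisible when there is no intervention.

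**Proof:** Take a chain of links through $v_0=a,\dots,v_k=b$ as in Section 4.1. Let $u$ and $u'$ be the hidden parents of $a$ and $b$ on the first and last link. They may coincide.

*Step 1: a statistic that is correlated with the noise.* Divide $v_0,\dots,v_{k-1}$ into *sections*, the maximal runs in which consecutive nodes are linked by a single dashed edge. The first section is $\{a\}$. For each section $C$, take values $x_v^\pm$ and a function $f_C$ from (2), scaled so that $|f_C|\le1$. Write $f_C(t)$ for its shift by $t$.

Use the representation of Section 3.1 with $K=\{v_1,\dots,v_{k-1}\}$ and $\gamma\le\min\nu$. Extend the canonical law by fair signs $N_a(t)$ such that, given $N_a(t)=\pm1$, the function $R(t)$ has law

$$\nu^\pm=\nu\pm\gamma\,(\delta_{x_a^+}-\delta_{x_a^-}).$$

Under the canonical law, the mean $\mu_C$ of $f_C(t)\prod_{v\in C}N_v(t)$ is a positive multiple of the contrast (2). For $C=\{a\}$ this is immediate. For the other sections, a sign averages out unless it determines the final value of its node. Only the event that all signs in $C$ do so contributes, and on that event $X_C(t)$ is set as in (2). Changing the sign of $f_C$ if necessary, we have $\mu=\prod_C\mu_C>0$.

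Let $L$ be large, and number the sections $l=0,1,\dots$ Give section $l$ the lag $-3lL$ if the link from the previous section has a dashed end at section $l$, and the lag $3lL$ otherwise. Write $d_C$ for the lag of section $C$ and $d_i$ for the lag of the section containing $v_i$, so that $d_0=0$. Put

$$F(t)=\prod_Cf_C(t+d_C),\qquad M(t)=\prod_{i=0}^{k-1}N_{v_i}(t+d_i).$$

Because of forgetful times, each $f_C(t)\prod_{v\in C}N_v(t)$ agrees with a function of the inputs in $[t-n,t+n]$, except with probability geometrically small in $n$. For $1\le j,j'\le L$, the times $j+d_C$ and $j'+d_C$, taken over all sections, are at least $|j-j'|$ apart. Hence $\mathbb E[M(j)F(j)M(j')F(j')]-\mu^2$ is geometrically small in $|j-j'|$, uniformly in $L$. Similarly $\mathbb E[M(j)F(j)]\to\mu$. Under the canonical law, therefore,

$$\frac1L\sum_{j=1}^LM(j)F(j)\to\mu\quad\text{in probability as }L\to\infty.\tag{6}$$

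This remains true conditionally on $R(0)\equiv x$, an event of fixed positive probability.

*Step 2: keys.* Fix $h\ge2L^3$ and a word $s\in\{\pm1\}^L$, to be chosen in Step 5. Link $i$, between $v_{i-1}$ and $v_i$, carries independent fair signs $\kappa_i(t)$, $t\in\mathbb Z$. Each sign is created at the hidden source of the link, or simultaneously at both ends of its dashed edge. Hidden nodes store it and pass it down the branches.

We now produce the noise at the colliders by

$$N_{v_i}(t+d_i)=\kappa_i(t)\,\kappa_{i+1}(t),\qquad1\le i\le k-1.\tag{7}$$

For $a$ we use Lemma 3.1. Given $\kappa_1$, the entries of all words are independent. Entry $w^t_j$ has law $\nu^{s_j\kappa_1(t+j)}$ for $j\le L$ and law $\nu$ for $j>L$.

The signs arrive in time. If link $i$ has a dashed end at an endpoint $v_{i'}$, create $\kappa_i(t)$ at time $t+d_{i'}$, exactly when that endpoint needs it. If both ends are dashed, the two lags agree. If only one is, and the link joins two sections, the section at the arrowhead has a lag larger by at least $3L$. This leaves time to pass the sign down and, on the first link, to form the words in advance. If neither end is dashed, create the sign as early as required.

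*Step 3: the mechanism of the response.* Let $u'$ store a clock that starts a new block at each time, independently with probability $L^{-2}$. Call a block $\Gamma$ *active* if $L<|\Gamma|\le L^3$. For an active block and $[t,t+L]\subseteq\Gamma$, define

$$T_t=\frac1L\sum_{j=1}^Ls_j\,\kappa_k(t+j)\,F(t+j).$$

Let $\hat t$ be the first such $t$ with $T_t\ge\mu/2$, if there is one.

We use the Azuma–Hoeffding inequality: the average of $L$ martingale differences bounded by $1$ in absolute value is at least $\mu/2$ with probability at most $e^{-L\mu^2/8}$. For fixed values of $F$ on $\Gamma$, let $\pi_t$ be the probability that $\hat t=t$ when $\kappa_k$ is uniform on $\Gamma$. For large $L$,

$$\sum_t\pi_t\le L^3e^{-L\mu^2/8}\le\gamma/2.$$

Let $\omega$ be the law of independent Bernoulli$(\gamma)$ bits on the shifted block $\Gamma+h$. Let $\omega_t$ be $\omega$ conditioned on the bit at $t+h$ being $1$, so that $\omega_t\le\omega/\gamma$. We produce $Z$ on $\Gamma+h$ from

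$$\omega_t\ \text{ if }\hat t=t,\qquad\frac{\omega-\sum_t\pi_t\omega_t}{1-\sum_t\pi_t}\ \text{ if there is no }\hat t.\tag{8}$$

Both are probability laws. For inactive blocks we use independent Bernoulli$(\gamma)$ bits. These bits, and one draw from (8) for each of the finitely many cases, are stored in $X_{u'}$.

The decision for an active block uses only $X_b$, the clock and $\kappa_k$, up to time $\min\Gamma+L^3+O(L)$. This precedes $\min\Gamma+h$ when $L$ is large. Hence $Z(t)$ is a function of the past of $b$ and $u'$.

*Step 4: the system is a compatible model.* Among the inputs, only $Z$ depends on the original coordinates. Suppose that every time in $[t-3h,t]$ starts a block and that the $r$ times ending at $t-h$ are forgetful. Then $Z$ does not depend on $X$ during $[t-2h,t+h-1]$. The solution from time $t-h$ onwards is thus determined without reference to its earlier values.

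This event has positive probability, so by ergodicity it occurs infinitely often in the past. Solutions started at time $-n$ therefore converge, as $n\to\infty$, to a solution that is a causal, time-invariant function of an i.i.d. sequence. It is stationary and mixing.

Each node combines its provisional value, its own and its parents' past, and fresh randomness shared only along dashed edges. Together with the properties of $\tilde Q$ and Lemma 3.1, this gives (i)–(iii) of Definition 2.1.

It remains to check the law of the inputs. The map

$$(\kappa_1,\dots,\kappa_k)\mapsto(\kappa_1\kappa_2,\dots,\kappa_{k-1}\kappa_k,\kappa_k)$$

is a bijection of $\{\pm1\}^k$. By (7) and Lemma 3.1(a), the sequences $R,N_{v_1},\dots,N_{v_{k-1}},\xi$ have their canonical joint law and are independent of $\kappa_k$ and the clock.

Condition on these sequences and on the clock, and proceed block by block, first for a solution started at $-n$. The values of $F$ on an active block $\Gamma$ are determined by the bits $Z$ preceding $\Gamma+h$. Those bits involve only the keys $\kappa_k$ and the draws of earlier blocks. Given all of these, $\kappa_k$ is uniform on $\Gamma$. By (8), the bits on $\Gamma+h$ then have law

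$$\sum_t\pi_t\omega_t+\Big(\omega-\sum_t\pi_t\omega_t\Big)=\omega.$$

Letting $n\to\infty$, we find that $(R,N,Z,\xi)$ has exactly the canonical law. The original coordinates are therefore distributed as $X^\circ$.

*Step 5: the intervention is detected.* With probability tending to one as $L\to\infty$, the interval $[0,L]$ lies in an active block $\Gamma$. Condition on such a clock and consider the ideal process $X^*$.

For $1\le j\le L$ put $N_a(j)=s_j\kappa_1(j)$. By (7), the $k$ signs $N_{v_i}(j+d_i)$, $0\le i<k$, are independent and fair, and their product is

$$M(j)=s_j\,\kappa_k(j).\tag{9}$$

The keys $\kappa_k$ outside $\{1,\dots,L\}$ remain independent of the response functions, the signs $N$ and $\xi$. Blocks before $\Gamma$ use only such keys, so the argument of Step 4 still applies to them. Up to time $\min\Gamma+h-1$, the inputs of $X^*$ thus have the canonical law conditioned on $R(0)\equiv x$. They are independent of $\kappa_k$ on $\Gamma\cap(-\infty,0]$. In particular, the joint law of

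$$\mathcal D=\big(F\text{ on }\Gamma,\ \ M(1),\dots,M(L),\ \ \kappa_k\text{ on }\Gamma\cap(-\infty,0]\big)$$

is the same for every $s$.

By (9), $T_0$ is the average in (6). Hence $\mathbb P(T_0\ge\mu/2)\to1$, uniformly in $s$, $\Gamma$ and $h$.

To exclude a detection that comes too early, let $s$ be uniformly random for the moment. It is then independent of $\mathcal D$. Consider $t<0$ in $\Gamma$. The key $\kappa_k(t+j)$ is either part of $\mathcal D$ or equals $s_{t+j}M(t+j)$, where $t+j<j$. So the $j$th term of $T_t$ is $s_j$ times a function of $\mathcal D,s_1,\dots,s_{j-1}$ bounded by $1$. These terms are martingale differences, and

$$\mathbb P(T_t\ge\mu/2\text{ for some }t<0\text{ in }\Gamma)\le L^3e^{-L\mu^2/8}.$$

Averaging over the clock and over $s$ gives $\mathbb P(\hat t=0)\ge1-\eta_L$, where $\eta_L\to0$ does not depend on $h$. Some fixed $s$ does at least as well, and we choose it.

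On $\{\hat t=0\}$, (8) gives $Z(h)=1$, so $X_b^*(h)=y$. By (3),

$$\tau_h^+\ge1-\frac{\eta_L}{\mathbb P(X_a(0)\ne x)}\qquad\text{for all }h\ge2L^3.$$

Thus $\tau_h^+\to1$. Letting $Z$ overwrite $X_b$ by a value other than $y$ gives $\tau_h^-\to0$. ∎

### 4.4 THE CLASSIFICATION

**Theorem 4.4 (Long-horizon trichotomy)** *Let $G$ be a mixed graph with no dashed edge at $a$. Let $X^\circ$ be a regular model for $G$, faithful if $a\in an(b)$. Exactly one of the following cases occurs.*

*(i) Either $a\notin an(b)$ or all parents of $a$ are observed. Then $\tau_h^-=\tau_h^+$ for all $h$.*

*(ii) The node $a\in an(b)$ has a hidden parent, and there is no confounding path. Then $\varepsilon\le\tau_h^-\le\tau_h^+\le1-\varepsilon$ for all $h$, and $\liminf_h(\tau_h^+-\tau_h^-)>0$.*

*(iii) There is a confounding path. Then $\tau_h^-\to0$ and $\tau_h^+\to1$, so the sharp bounds converge to Manski's bounds.*

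**Proof:** A confounding path requires that $a\in an(b)$ and that $a$ has a hidden parent. The cases are therefore exclusive and exhaustive.

If $a\notin an(b)$, the intervention leaves the law of $X_{an(b)}$ unchanged. If $pa(a)\subseteq S$, then $q$ and hence (1) are determined by the observed law. This gives (i), which is the identification already found by Eichler and Didelez (2007). Case (ii) follows from Lemma 4.2 and Corollary 3.2, and case (iii) is Lemma 4.3. ∎

**Example 4.5** If $a\in an(b)$ and $a\leftarrow u\to b$ with $u$ hidden, we are in case (iii), whatever else is measured. This covers an instrument $z\to a\to b$, a mediator $a\to c\to b$, and any number of proxies for $u$. Put $p_a=\mathbb P(X_a(0)=x)$ and $p_b=\mathbb P(X_b(0)=y)$. The sharp bounds on the average causal effect $\mathbb P_x(X_b(h)=y)-p_b$ tend to

$$-(1-p_a)\,p_b\qquad\text{and}\qquad(1-p_a)(1-p_b).$$

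These limits depend on the observed law only through two marginal probabilities.

**Example 4.6** Let $u_1,u_2$ be hidden in the graph with edges

$$a\to c\to b,\qquad a\leftarrow u_1\to v\leftarrow u_2\to b,\qquad v\to c.$$

No hidden process acts directly on both $a$ and $b$. The collider $v$ is not affected by the intervention, and it reaches $b$ only through the noisy component $c$. Nevertheless we are in case (iii). If the edge $v\to c$ is deleted, $v$ is no longer an ancestor of $b$ and we are in case (ii).

**Example 4.7** Consider $u\to a\to b$ with $u$ hidden. Suppose that $X_a$ is observed to be a sequence of fair coin tosses, and that $X_b(t+1)$ copies $X_a(t)$ with independent errors of probability $\varepsilon<1/2$. For $h\ge2$, apply (3) to words whose entry $h-1$ is constant. With Lemma 4.2 this gives $\tau_h^-=\varepsilon$ and $\tau_h^+=1-\varepsilon$. The constants in case (ii) can thus be attained.

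**Remark 4.8 (Experiments)** Step 4 above does not use how the values of $F$ arise from earlier inputs. Also, $R$ is unaffected by manipulations of components other than $a$. Our recursions therefore agree with $X^\circ$ under all experiments on the other observed components. They also agree with it under experiments that take control of $X_a$ and never release it. In case (iii), even the results of all these experiments would not prevent convergence to Manski's bounds.

## 5 CONCLUSION

A hidden parent of the treatment generically destroys identification at long horizons, provided the treatment is an ancestor of the response. Whether the graph still improves on Manski's bounds then depends only on the presence of a confounding path. In any one mixing model, (1) shows that the effect of a single intervention dies out. Theorem 4.4 says that the graph and the observed law give no uniform control over when it does so. The extremal models depend on $h$, and their hidden state spaces grow with it. Informative long-horizon bounds in case (iii) must therefore rest on further assumptions, such as limits on the memory or the form of the hidden mechanisms.

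Two questions remain open. We have not determined the limiting bounds in case (ii). We have also excluded dashed edges at the treatment, where its hidden parents may be unable to predict the natural value and Lemma 3.1 does not apply.
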